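\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\ws}{w^\star}
\newcommand{\Vs}{V^\star}
\newcommand{\wt}{\widetilde w}

\title{Local Stability of a Learning Optimal Controller for\\
Port-Hamiltonian Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"olsch, Jan\'e Soneira, Strehle and Hohmann introduced a feedback for
port-Hamiltonian systems that learns the value function of an optimal control
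problem online. Their main theorem states that the closed-loop equilibrium is
stable if the basis functions represent the value function exactly and the
learning objective is strictly convex near the optimal weights. It states
asymptotic stability if, in addition, the uncontrolled system is asymptotically
stable or the input matrix has full rank. We give a short, self-contained proof
of local asymptotic stability that needs neither additional condition. The
proof follows the weight error and the true value function in place of the
learned one, and uses only continuity and compactness. It also avoids two
auxiliary statements of the original proof that fail in general. Like the
original theorem, ours does not assert the existence of solutions, and
convergence refers to solutions defined for all future times. We show
separately that these exist near the equilibrium if the Hamiltonian and the
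basis functions are twice continuously differentiable with a critical point at
the origin and the state cost has a quadratic lower bound there.
\end{abstract}

\section{Introduction}

A port-Hamiltonian model describes a physical system by its stored energy, its
internal power exchange and its losses. The energy is then a natural starting
point for stabilizing control \cite{vdS}. It is rarely the right function for
\emph{optimal} control, that is, for the problem
\begin{subequations}\label{eq:op}
\begin{align}
\min_u\quad&\frac12\int_{t_0}^\infty\big(r(x)+u^\top S(x)u\big)\,\mathrm dt\\
\text{s.t.}\quad&\dot x=f(x)+G(x)u,\qquad
f(x):=\big(J(x)-R(x)\big)\nabla H(x).
\end{align}
\end{subequations}
Here $x\in\R^n$, $u\in\R^m$, $J=-J^\top$, $R\succeq0$ and $S=S^\top\succ0$. The
Hamiltonian $H$ and the state cost $r$ are positive-definite. We take $H$ to be
$C^1$ and $J,R,G,S,r$ to be continuous.

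K\"olsch, Jan\'e Soneira, Strehle and Hohmann \cite{KJSH} add a weighted sum of
basis functions to $H$, insert the result into an explicit feedback formula,
and tune the weights online so as to approach the value function $\Vs$ of
\eqref{eq:op}. This paper concerns their main result \cite[Theorem~20]{KJSH},
the stability of the coupled dynamics of state and weights. All references and
comments concern the arXiv version of July 2020. We have not consulted the
journal version.

\subsection{Related Work}

The feedback formula is a variant of Sontag's \cite{Sontag89}, studied by
Freeman and Primbs \cite{FP} and, as Modified Optimal Control (MOC), by Sackmann
and Krebs \cite{SK}. It is known to return the optimal feedback when $\Vs$ is
inserted; see \cite[Appendix]{BL} and compare \cite[Proposition~8]{KJSH}.

The only earlier proof of the stability theorem known to us is the one in
\cite{KJSH}. It takes the learned function $V(x,w)$ as a Lyapunov function and
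argues that $V$ decreases along solutions (Proposition~15 there). It next
argues that the weights $w$ for which $V(\cdot,w)$ is positive-definite form an
open set (Lemmas~23 and~24), that this set is eventually reached (Lemma~16,
Propositions~17 and~18), and that $V$ was therefore positive throughout
(Proposition~19). LaSalle's principle and a case distinction complete the
argument. Section~\ref{sec:scalar} shows that the decrease and the openness can
both fail.

Working with $\Vs$ instead is customary in adaptive dynamic programming, where
it is combined with quadratic weight errors to prove ultimate boundedness for
actor--critic schemes \cite{VL,KRD}. Evaluating the Bellman error away from the
trajectory, under a rank condition, also appears in that literature \cite{KWD}.
Letting one variable settle first and treating it as a small perturbation of
the other is the classical approach to cascades and reduction theorems
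\cite{Vid,SF,Sontag02,SZ}. We borrow both ideas, but invoke none of these
results.

\subsection{Main Contribution}

We prove local asymptotic stability (Theorem~\ref{thm:main}) from exact
representability of $\Vs$ and local strict convexity of the learning objective,
or a rank condition that implies it. Two facts suffice:
\begin{enumerate}
\item By convexity, the weight error shrinks however the state moves near the
origin.
\item At the optimal weights and away from the origin, the feedback is
continuous and makes $\Vs$ decrease strictly. By compactness, it still does so
for nearby weights.
\end{enumerate}
The first fact is taken from \cite{KJSH} and is reproved in a few lines. The
second replaces the entire analysis of the learned function, whose sign and
time derivative never enter. The decrease is strict, so no invariance principle
is needed, and the two alternative conditions for asymptotic stability in
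\cite{KJSH} can be dropped.

\subsection{Paper Organization}

Section~\ref{sec:moc} sets up the closed loop and the hypotheses.
Section~\ref{sec:proof} proves the theorem and then turns to the separate
question of existence of solutions. Section~\ref{sec:ex} treats two examples
and Section~\ref{sec:concl} concludes. The appendix recalls why $\Vs$ solves
the Hamilton--Jacobi--Bellman equation (HJBE).

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and $\B(z,\rho)$ for the closed
ball of radius $\rho>0$ about $z$. Gradients are columns, and $\partial\Phi$ is
the Jacobian of $\Phi$. A function is positive-definite if it is zero at the
origin and positive elsewhere. The weight error is $\wt=w-\ws$. Arguments are
omitted when they are clear.

\section{Modified Optimal Control with Adaptive Weights}\label{sec:moc}

\subsection{The Closed-Loop System}

Let $\Phi:\R^n\to\R^p$ be a $C^1$ vector of basis functions. With
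$K=GS^{-1}G^\top$, put
\[
V(x,w)=H(x)+w^\top\Phi(x),\qquad a=\nabla_xV^\top f,\qquad
b=\nabla_xV^\top K\,\nabla_xV\ge0 .
\]
Note that $b=0$ exactly when $G^\top\nabla_xV=0$. The MOC feedback is
$u(x,w)=0$ if $b=0$, and
\begin{equation}\label{eq:u}
u(x,w)=-\Upsilon\,S^{-1}G^\top\nabla_xV,\qquad
\Upsilon=\frac{a+\sqrt{a^2+rb}}{b},\qquad\text{if } b>0 .
\end{equation}
Given shifts $c_1,\dots,c_N\in\R^n$, the HJBE residual and the learning
objective are
\[
Q(x,w)=b-2a-r,\qquad J_w(x,w)=\sum_{i=1}^NQ(x+c_i,w)^2 .
\]
Both are polynomials in $w$ with coefficients continuous in $x$. For a learning
rate $\alpha>0$, the closed loop is\footnote{The closed-loop equations in
\cite{KJSH} omit the minus sign in \eqref{eq:u}, and $K$ is printed there with
$S$ in place of $S^{-1}$. We follow the derivation in equations (11), (19) and
(41) of that paper, which has the correct forms.}
\begin{equation}\label{eq:cl}
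\dot x=f(x)+G(x)u(x,w),\qquad \dot w=-\alpha\nabla_wJ_w(x,w).
\end{equation}

\begin{defn}\label{def:stab}
A \emph{solution} is a locally absolutely continuous function on an interval
$[t_0,T)$ that satisfies \eqref{eq:cl} almost everywhere. It is
\emph{complete} if $T=\infty$. An equilibrium is \emph{stable} if, for each of
its neighborhoods, all solutions starting close enough to it remain in that
neighborhood. It is \emph{asymptotically stable} if, in addition, all complete
solutions starting close enough converge to it.
\end{defn}

These are the usual notions whenever solutions exist for all future times,
which \cite{KJSH} takes for granted. Uniqueness is not required. Since the
right-hand side of the second equation in \eqref{eq:cl} is continuous, $w(t)$
is $C^1$.

\subsection{Hypotheses}

\begin{assum}\label{ass}
There is $\ws\in\R^p$ such that $\Vs=V(\cdot,\ws)$ is the value function of
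\eqref{eq:op}.
\end{assum}

A $C^1$ value function solves the HJBE (see Lemma~\ref{lem:hjb}), which in our
notation reads
\begin{equation}\label{eq:hjb}
Q(x,\ws)=0\qquad\text{for all }x\in\R^n .
\end{equation}
The origin minimizes $H$, so $f(0)=0$ and hence $\Vs(0)=0$. Any zero $x$ of
$\Vs\ge0$ is a critical point, so \eqref{eq:hjb} gives $r(x)=0$, that is,
$x=0$. Thus $\Vs$ is positive-definite. Moreover, $u(0,\ws)=0$ and
$\nabla_wJ_w(0,\ws)=0$, so $(0,\ws)$ is an equilibrium of \eqref{eq:cl}.

With $v_i(x)=\nabla_wQ(x+c_i,\ws)$, we require just one of the following
conditions.
\begin{itemize}
\item[(C1)] The vectors $v_1(0),\dots,v_N(0)$ span $\R^p$.
\item[(C2)] There are balls $\X=\B(0,\sigma)$ and $\W=\B(\ws,\rho)$ such that
$J_w(x,\cdot)$ is strictly convex on $\W$ for every $x\in\X$.
\end{itemize}

\begin{rem}\label{rem:hyp}
Theorem~20 of \cite{KJSH} assumes Assumption~\ref{ass} and the conditions of
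Proposition~13 there. That proposition has $N=p$ and names two conditions, both
for all $x$: linear independence of the $v_i(x)$, and strict convexity of
$J_w(x,\cdot)$ on a neighborhood $\mathcal N$ of $\ws$. The first implies (C1).
The second implies (C2), for every $\X$ and every ball $\W\subset\mathcal N$
about $\ws$. Either reading is therefore covered.

The weakening matters, because
\begin{equation}\label{eq:v}
v_i(x)=2\,\partial\Phi(y)\big(K(y)\nabla\Vs(y)-f(y)\big),\qquad y=x+c_i,
\end{equation}
vanishes at $x=-c_i$. The $v_i(x)$ are thus never independent for \emph{all}
$x$. Condition (C1) concerns only $x=0$, and it allows $N>p$, as do Remark~14
and the simulations of \cite{KJSH}.
\end{rem}

\section{Stability of the Closed-Loop System}\label{sec:proof}

Assumption~\ref{ass} is in force throughout this section.

\subsection{Decrease of the Weight Error}

\begin{prop}[cf.\ {\cite[Propositions~13 and~17]{KJSH}}]\label{prop:w}
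Condition \textup{(C1)} implies \textup{(C2)}, and \textup{(C2)} implies
\begin{equation}\label{eq:w}
\wt^\top\nabla_wJ_w(x,w)>0\qquad\text{for all }x\in\X,\ w\in\W\setminus\{\ws\}.
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:hjb}, the Hessian of $J_w$ with respect to $w$ at $(0,\ws)$ is
$2\sum_iv_i(0)v_i(0)^\top$. Under (C1) it is positive-definite, and by
continuity it remains so on a product of small balls. This is (C2). Under (C2),
the tangent inequality for strictly convex functions gives
$\wt^\top\nabla_wJ_w(x,w)>J_w(x,w)-J_w(x,\ws)=J_w(x,w)\ge0$.
\end{proof}

\subsection{Decrease of the Value Function}

Let $\dot V^\star(x,w)=\nabla\Vs(x)^\top\big(f(x)+G(x)u(x,w)\big)$. Along a
solution, this is the derivative of $\Vs(x(t))$ for almost every $t$.

\begin{prop}\label{prop:x}
For every nonempty compact set $\mathcal C\subset\R^n\setminus\{0\}$ there is
$\delta>0$ such that $\dot V^\star\le-\delta$ on
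$\mathcal C\times\B(\ws,\delta)$.
\end{prop}

\begin{proof}
The function $D=\sqrt{a^2+rb}-a$ is continuous. On the open set $\{D>0\}$ we
have
\[
u=-\frac rD\,S^{-1}G^\top\nabla_xV .
\]
Indeed, $\Upsilon D=r$ if $b>0$, and both sides vanish if $b=0$. Hence
$\dot V^\star$ is continuous on this set.

Now let $w=\ws$ and $x\neq0$. By \eqref{eq:hjb}, $a=(b-r)/2$, so
$\sqrt{a^2+rb}=(b+r)/2$. Consequently
\[
D=r>0,\qquad \dot V^\star=a-b=-\tfrac12(r+b).
\]
With $\gamma=\frac14\min_{\mathcal C}r>0$, the open set
$\{D>0,\ \dot V^\star<-\gamma\}$ therefore contains the compact set
$\mathcal C\times\{\ws\}$. So it contains $\mathcal C\times\B(\ws,\delta)$ for
some $\delta\in(0,\gamma]$.
\end{proof}

\subsection{The Stability Theorem}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} and one of \textup{(C1)}, \textup{(C2)} hold. Then
$(0,\ws)$ is an asymptotically stable equilibrium of \eqref{eq:cl} in the sense
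of Definition~\ref{def:stab}. Moreover, for any balls $\X,\W$ as in
\textup{(C2)}, every complete solution with $w(t_0)\in\W$ and $x(t)\in\X$ for
all $t\ge t_0$ converges to $(0,\ws)$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:w} we may assume (C2). Since
$\frac{\mathrm d}{\mathrm dt}\|\wt\|^2=-2\alpha\,\wt^\top\nabla_wJ_w$,
inequality \eqref{eq:w} shows:
\begin{itemize}
\item[(i)] While $x\in\X$, weights starting in $\W$ stay in $\W$, and $\|\wt\|$
does not increase.
\end{itemize}
For $0<\varepsilon<\min_{\partial\X}\Vs$, apply Proposition~\ref{prop:x} to
$\mathcal C=\{x\in\X:\Vs(x)\ge\varepsilon\}$. It gives
$\delta=\delta(\varepsilon)\in(0,\min\{\varepsilon,\rho\}]$ such that:
\begin{itemize}
\item[(ii)] $\dot V^\star\le-\delta$ whenever $x\in\X$, $\Vs(x)\ge\varepsilon$
and $\|\wt\|\le\delta$.
\end{itemize}
Define
\[
\U_\varepsilon=\{x\in\X:\Vs(x)\le\varepsilon\}\times\B(\ws,\delta(\varepsilon)).
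\]
Because $\Vs$ is continuous and positive-definite and $\X$ is compact, these
sets are neighborhoods of $(0,\ws)$ and shrink to that point as
$\varepsilon\to0$.

\emph{Stability.} Let a solution start in $\U_\varepsilon$. While $x\in\X$, (i)
keeps $\|\wt\|\le\delta$, and then (ii) keeps $\Vs(x)\le\varepsilon$. As
$\Vs>\varepsilon$ on $\partial\X$, the state never reaches $\partial\X$. So no
solution leaves $\U_\varepsilon$, and the equilibrium is stable.

\emph{Convergence.} Take a complete solution with $w(t_0)\in\W$ and $x(t)\in\X$
for all $t$. By the previous step, this includes all complete solutions
starting in a set $\U_\varepsilon$. By (i), $\|\wt\|$ decreases to a limit
$\ell$. If $\ell>0$, the left-hand side of \eqref{eq:w} has a positive minimum
on the compact set $\X\times\{\ell\le\|\wt\|\le\rho\}$, which forces
$\|\wt\|^2\to-\infty$. Hence $\ell=0$.

For any $\varepsilon$ as above, we thus have $\|\wt\|\le\delta(\varepsilon)$
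from some time on. By (ii), $\Vs(x)$ then falls to $\varepsilon$ or below in
finite time. The solution therefore enters every $\U_\varepsilon$ and stays
there, so it converges to $(0,\ws)$.
\end{proof}

By Remark~\ref{rem:hyp}, this contains both assertions of
\cite[Theorem~20]{KJSH}. The last statement of Theorem~\ref{thm:main} also
covers initial weights that are not close to $\ws$, such as the choice $w_0=0$
made there. If $J_w(x,\cdot)$ is strictly convex on $\mathcal N$ for all $x$,
and $w_0$ lies in a ball $\W\subset\mathcal N$ about $\ws$, then every bounded
complete solution with $w(t_0)=w_0$ converges.

\subsection{Existence of Solutions}

This subsection is not needed for Theorem~\ref{thm:main}. The hypotheses of
that theorem do not guarantee that solutions exist (see
Section~\ref{sec:scalar}), but mild additional ones do.

\begin{prop}\label{prop:exist}
In the setting of Theorem~\ref{thm:main}, let $H$ and $\Phi$ be $C^2$, let
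$\partial\Phi(0)=0$, and let $r(x)\ge c\|x\|^2$ near the origin for some $c>0$.
Then, for small $\varepsilon$, a solution starts at every point of
$\U_\varepsilon$, and every such solution extends to a complete one.
\end{prop}

\begin{proof}
Put $e=\partial\Phi^\top\wt=O(\|x\|\|\wt\|)$. By \eqref{eq:hjb},
\[
Q=e^\top Ke+2e^\top(K\nabla\Vs-f)=O(\|x\|^2\|\wt\|),
\]
so $|Q|\le r/2$ near $(0,\ws)$. Where $b>0$, the multiplier $\Upsilon\ge0$ is
the larger root of $P(\lambda)=b\lambda^2-2a\lambda-r$. Since $P(0)\le0$ and
$P(2)=2Q+r+2b>0$, we get $\Upsilon<2$. Hence $u^\top Su\le4b$ near $(0,\ws)$,
so $u$ is continuous there even at points with $b=0$. Peano's theorem gives
local solutions. They cannot leave the compact set $\U_\varepsilon$, so they
extend to $[t_0,\infty)$.
\end{proof}

\begin{rem}
Without these additional hypotheses, one can replace $\Upsilon$ by
$\min\{\Upsilon,2\}$, which makes the feedback continuous everywhere. Since
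$r/D=1$ on $\mathcal C\times\{\ws\}$, the feedback is unchanged near that set.
Proposition~\ref{prop:x} and Theorem~\ref{thm:main} therefore remain valid, and
complete solutions start at all points near the equilibrium.
\end{rem}

\section{Examples}\label{sec:ex}

\subsection{Linear Example}

The linear example of \cite[Section~4.1]{KJSH} has
\[
f(x)=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}x,\quad
G=\begin{bmatrix}1\\0\end{bmatrix},\quad H=\tfrac12\|x\|^2,\quad
r=100x_1^2+x_2^2,\quad S=1 .
\]
The basis is $\Phi=(x_1^2,x_1x_2,x_2^2)^\top$, and the shifts are $(0,0)$,
$(1,0)$, $(0,1)$ and $(1,-1)$. The value function is quadratic, so
Assumption~\ref{ass} holds, and the optimal closed-loop matrix $A$ is Hurwitz.

To check (C1), let $\xi\in\R^3$ be orthogonal to all $v_i(0)$, and write
$\xi^\top\Phi(x)=x^\top\Xi x$ with $\Xi$ symmetric. By \eqref{eq:v},
\[
0=\xi^\top v_i(0)=-2c_i^\top(A^\top\Xi+\Xi A)c_i .
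\]
A quadratic form on $\R^2$ that vanishes in three different directions is zero.
Hence $A^\top\Xi+\Xi A=0$, and $\Xi=0$ because $A$ is Hurwitz. So (C1) holds,
and both Theorem~\ref{thm:main} and Proposition~\ref{prop:exist} apply.

\subsection{Scalar Example}\label{sec:scalar}

This example shows why the learned function cannot serve as a Lyapunov
function. Take $\dot x=-x+u$ with $H=x^2/2$, $r=3x^2$ and $S=1$. Choose
$\Phi=x$, the shifts $\pm1$ and $\alpha=1/128$. The Riccati equation gives
$\Vs=H$, so $\ws=0$. We find
\[
Q=4xw+w^2,\qquad J_w=32w^2+2w^2(4x+w)^2 .
\]
The vectors $v_i(x)=4(x\pm1)$ span $\R$ for every $x$. Also,
$\partial_w^2J_w=64-12w^2+4(4x+3w)^2$ is positive for $|w|<2$ and every $x$.
Both additional conditions of \cite[Theorem~20]{KJSH} hold as well. With
$s=x+w$, the closed loop near the origin is
\[
\dot x=\begin{cases}-2|x|\operatorname{sgn}s,&s\ne0,\\-x,&s=0,\end{cases}
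\qquad \dot w=-\frac w2\big(1+O(x^2+w^2)\big).
\]

First, $V(\cdot,w)=x^2/2+wx$ is positive-definite only for $w=0$. The set of
such weights is not open, contrary to \cite[Lemma~23]{KJSH}.

Second, for $s\neq0$ we have $\dot V=-2|x||s|+x\dot w$. At $x=-0.9\,w$ this
equals $0.27\,w^2+O(w^4)$, which is positive for small $w\ne0$, contrary to
\cite[Proposition~15]{KJSH}. The computation there drops the term
$\Phi^\top\dot w$.

Third, no solution starts at $(-w_0,w_0)$ for small $w_0>0$. Near that point
$s\dot s\le0$, so a solution would satisfy $s\equiv0$. On $s=0$, however, the
equations give $\dot s=w+\dot w>0$. Existence of solutions thus cannot be
deduced from the hypotheses of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:concl}

If the basis represents the value function exactly and the learning objective
is locally strictly convex, the equilibrium of the adaptive MOC loop is locally
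asymptotically stable in the sense of Definition~\ref{def:stab}. The proof
needs only that the weight error shrinks and that $\Vs$ decreases away from the
origin once this error is small. It uses the port-Hamiltonian structure only
through the continuity of $f$ and $f(0)=0$. We make no claim about convergence
from arbitrary initial states, or about bases that only approximate $\Vs$.

\appendix
\section{Appendix}

For completeness, we include the standard dynamic programming argument behind
\eqref{eq:hjb}.

\begin{lem}\label{lem:hjb}
Under Assumption~\ref{ass}, the function $q=Q(\cdot,\ws)$ vanishes identically.
\end{lem}

\begin{proof}
Put $k=-S^{-1}G^\top\nabla\Vs$. Completing the square gives
\[
r+u^\top Su+2\nabla{\Vs}^\top(f+Gu)=(u-k)^\top S(u-k)-q=:L(x,u).
\]
Suppose $q(x_0)\ne0$, and choose a ball $\B(x_0,\eta)$ on which $q$ has no
zero. For a controlled trajectory with $x(0)=x_0$, let $\tau$ be the smaller of
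$1$ and the first time at which it meets the boundary of this ball. Bellman's
principle of optimality states that $\Vs(x_0)$ is the infimum, over such
trajectories, of the cost on $[0,\tau]$ plus $\Vs(x(\tau))$. Equivalently,
$\inf\int_0^\tau L\,\mathrm dt=0$.

If $q>0$ on the ball, a solution of $\dot x=f+Gk$ makes the integral negative.
If $q<0$ on the ball, then $L\ge\gamma(1+\|f+Gu\|)$ there, for all $u$ and some
$\gamma>0$. Every integral is then at least $\gamma\min\{1,\eta\}$. Both cases
are contradictory.
\end{proof}

\end{document}
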